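# Quantile Instruments without the Average Value Constraint: Support Requirements and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to let an instrument be monotonically selected on unobservables? Masten and Poirier (2018) split quantile independence on an interval into flatness of a latent propensity score and an average value constraint, which is the part that forbids monotonic selection. I study the loss from dropping this constraint in the instrumental variable quantile model with $K$ treatments and $L$ instrument values. If $L=K$, the usual continuity and rank conditions imply that identification fails, even locally and however long the interval. If $L>K$, effects at ranks in the interval are point identified for almost every treatment selection rule, however short the interval.

The main result gives the loss in precision when $L>K$. Near every smooth design of full rank, flatness on an interval of length $m$ yields an effective sample size of order at most $nm^{2r_*-1}$, where $r_*=\lceil (K-1)/(L-K)\rceil$. This holds for $m$ above a cutoff determined by $n$ and the smoothness of the model, below which the rate stops changing. The bound is attained at almost every such design, and by multinomial logit selection with distinct slopes when $L=K+1$. With the average value constraint, the effective sample size has order $n$ for every $m$.

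## 1 Introduction

Quantile independence restricts selection in two ways. Masten and Poirier (2018), henceforth MP, show that imposing it on an interval makes the latent propensity score flat there. It also fixes the average of that score on each side of the interval, which excludes nonconstant monotonic selection. They call the first restriction alone *$\mathcal U$-independence*, and find that it gives much wider bounds on treatment effects for the treated. Their conclusion raises two further topics: instruments that are selected on unobservables, and the identifying power of the average value constraint in other models.

This paper takes up both in the model of Chernozhukov and Hansen (2005). An instrument may be as good as randomly assigned for people of middling ability, while the most and least able sort toward opposite values of it. Such sorting violates every quantile independence condition, but is allowed by $\mathcal U$-independence. Can treatment effects still be learned, and how well?

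Section 2 sets up the model, with $K$ treatments and $L$ instrument values. Section 3 shows that the average value constraint, although it consists of $L-1$ equations, is worth one instrument value. With $L=K$, the rank condition that gives local identification under quantile independence implies non-identification under $\mathcal U$-independence. With $L\ge K+1$, identification is global for almost every treatment selection rule.

Section 4 contains the main result, which shows that the extra value can be a very poor substitute. I derive matching upper and lower bounds on the minimax risk in smooth neighborhoods of a full rank design, uniformly in the sample size $n$ and the interval length $m$. About $nm$ observations have ranks in the interval, so one might expect that to be the effective sample size. This is impossible unless $L\ge 2K-1$. For $L=K+1$, and $m$ above the cutoff in theorem 3, the effective sample size is at most of order $nm^{2K-3}$, whatever the smooth first stage.

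Section 5 works out two standard selection models. In a binary threshold crossing model, a monotone likelihood ratio and a sufficiently strong three-valued instrument give global identification. Multinomial logit selection attains the lower bound for every $K$ when $L=K+1$.

### Related Literature

The two exogeneity assumptions and the idea of comparing them are due to MP. Their comparison, also in the later version of their paper (Masten and Poirier 2023), concerns identified sets in a model without an instrument. Identification with quantile independent instruments is due to Chernozhukov and Hansen (2005, 2013). The root-$n$ rate in that case is standard and appears below only as a benchmark.

Several papers use additional variation to weaken other assumptions. Bruneel-Zupanc and Beyhum (2024) pair an excluded but possibly endogenous variable with a conditionally exogenous but possibly included one. Han and Xu (2023) use richer instruments to weaken rank similarity. Loh (2019) studies generic identification with fully independent discrete instruments. Here no observed variable need be independent of the unobservable at any quantile. I am not aware of earlier support conditions or minimax rates under $\mathcal U$-independence.

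I borrow several ideas. Matching complier distributions across treatments, used in section 5.1, appears in Vuong and Xu (2017) for a valid instrument. The proof of theorem 2 uses polynomial perturbations as in Sauer, Yorke, and Casdagli (1991). The index in section 4 is an analogue of the controllability and observability indices of linear systems, which govern the cost of control over short times (Seidman 1988). The lower bound uses Le Cam's two point method.

## 2 The Model

Let $X\in\{1,\dots,K\}$ be a treatment and $Z\in\{1,\dots,L\}$ an instrument, with $K,L\ge2$. Let $\pi$ be the vector of probabilities $\pi_z=\mathbb P(Z=z)>0$. Potential outcomes are $Y_x=g_x(U)$ with $U\sim\text{Unif}[0,1]$. We observe $(Y,X,Z)$, where $Y=g_X(U)$. For a fixed $q\in(0,1)$, the parameter is the vector of quantile treatment effects
$$\theta=\big(g_x(q)-g_1(q)\big)_{x=2}^K .$$

Let $S(u)$ be the $L\times K$ matrix whose $(z,x)$ entry is the density of $(U,X)$ at $(u,x)$ given $Z=z$. Write $s_x$ for its columns and $\mathbf 1$ for a vector of ones of any length. Any nonnegative $S$ with $\int_0^1S\mathbf 1=\mathbf 1$ and $\pi^\top S\mathbf 1=1$ can arise. Define
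$$\Phi_x(u)=\int_0^u s_x(v)\,dv,\qquad \Phi(t)=\sum_{x=1}^K\Phi_x(t_x)\quad\text{for } t\in[0,1]^K .$$
Thus $\Phi(u\mathbf 1)$ lists the cdfs $F_{U\mid Z}(u\mid z)$. A *structure* is a pair $(g,S)$ satisfying the following assumption.

**Assumption A1.** Each $g_x$ is continuous and strictly increasing on $(0,1)$. Each coordinate of each $\Phi_x$ is strictly increasing.

Let $0<a<b<1$, $q\in[a,b]$, and $m=b-a$.

**Definition 1 (MP).** A structure is *$\mathcal T$-independent* on $[a,b]$ if $F_{U\mid Z}(u\mid z)=u$ for all $z$ and $u\in[a,b]$. It is *$\mathcal U$-independent* on $[a,b]$ if $\mathbb P(Z=z\mid U=u)=\pi_z$ for all $z$ and almost all $u\in[a,b]$.

By Bayes' rule, $\mathcal U$-independence is equivalent to
$$\Phi(u\mathbf 1)=u\mathbf 1+c\qquad\text{for all }u\in[a,b],\tag{1}$$
for some $c$ in $\pi^\perp=\{c\in\mathbb R^L:\pi^\top c=0\}$. The average value constraint is $c=0$. Adding it to (1) gives $\mathcal T$-independence.

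## 3 The Identifying Power of the Average Value Constraint

Under $\mathcal T$-independence, $g(q)$ solves the $L$ equations $\mathbb P(Y\le g_X(q)\mid Z=z)=q$. On the rank scale their Jacobian is $S(q)$. So $L=K$ values give local identification if $S$ is continuous and $S(q)$ is invertible. Without the average value constraint, full rank has the opposite consequence. All proofs are in the appendix.

**Theorem 1 (Too few instrument values).** Let $L\le K$. Suppose the true structure is $\mathcal U$-independent on $[a,b]$, and that $S$ is continuous on $(0,1)$ with rank $L$ on $[a,b]$. Then the identified set for $\theta$ under $\mathcal U$-independence on $[a,b]$ contains a neighborhood of the true value in $\mathbb R^{K-1}$.

No nonzero linear combination of the effects is even locally identified. This holds for $[a,b]=[0.01,0.99]$, and it holds when the instrument is in fact fully independent of $U$.

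For the converse, let $\mathcal D_d$ be the finite dimensional space of $L\times K$ polynomial matrices $\Delta(u)$ of degree at most $d$ with $\Delta(u)\mathbf 1=0$. Adding $\Delta$ to $S$ changes treatment selection and leaves the law of $(U,Z)$ unchanged. "Almost every selection rule" refers to Lebesgue measure on $\mathcal D_d$.

**Theorem 2 (One more value).** Let $L\ge K+1$ and $d\ge2L-2$. Let $S^\circ$ be the matrix of any structure, continuous and positive on $[0,1]$. For almost every $\Delta\in\mathcal D_d$ such that $S^\circ+\Delta$ is positive, the following holds for all $g$ and all intervals $[a,b]$. If $(\tilde g,\tilde S)$ is observationally equivalent to $(g,S^\circ+\Delta)$ and is $\mathcal U$-independent on $[a,b]$, then $\tilde g=g$ on $[a,b]$.

The competing structure need not be smooth or close to the truth. The true instrument may be monotonically selected outside the interval.

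## 4 The Statistical Value of the Average Value Constraint

### 4.1 The Order of a Design

Let $L>K$. I measure risk near a baseline structure at which both exogeneity assumptions hold.

**Assumption A2.** There is a compact interval $J\subset(0,1)$, with $q$ in its interior, on which $(g^\circ,S^\circ)$ is $\mathcal T$-independent and infinitely differentiable. On $J$, the entries of $S^\circ$ and the derivatives of the $g_x^\circ$ are positive. The matrix $S^\circ(q)$ has rank $K$.

For $u$ near $q$, let $N(u)$ be a smooth $(L-K)\times L$ matrix of full rank with $N(u)S^\circ(u)=0$. To first order, a violation $c$ of the average value constraint can be offset at rank $u$ by moving the $K$ quantiles exactly when $N(u)c=0$. The violation is hard to detect if this nearly holds throughout the interval.

**Definition 2.** The *order* $r$ of the design is the smallest integer such that
$$c\in\pi^\perp\ \text{ and }\ N(q)c=N'(q)c=\dots=N^{(r)}(q)c=0\quad\Longrightarrow\quad c=0 .$$
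If there is no such integer, $r=\infty$.

Two choices of $N$ differ by a smooth invertible left factor, so they give the same order.

**Proposition 1.** Under A2,
$$r\ \ge\ r_*\equiv\left\lceil\frac{K-1}{L-K}\right\rceil .$$
If $d\ge K-1$, then for almost every $\Delta\in\mathcal D_d$ the matrix $S^\circ+\Delta$ has rank $K$ at $q$ and order exactly $r_*$.

### 4.2 The Minimax Rate

Fix an integer $\ell\ge1$ and a radius $\eta>0$. Let $\mathcal M$ contain all structures with the given $\pi$ and
$$\|S-S^\circ\|_{C^\ell(J)}\le\eta,\qquad \|g-g^\circ\|_{C^1(J)}\le\eta .$$
For $n$ independent observations, let
$$R_n^{\mathcal U}(a,b)=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta| ,$$
where the supremum is over members of $\mathcal M$ that are $\mathcal U$-independent on $[a,b]$. Define $R_n^{\mathcal T}(a,b)$ analogously. Put
$$h=\max\{m,\ n^{-1/(2\ell+1)}\}.$$

**Theorem 3 (Minimax rates).** Suppose A2 holds and $L>K$. For every sufficiently small $\eta$ there is a constant $C$ such that the following hold for all $n\ge1$ and all nondegenerate $[a,b]\subseteq J$ containing $q$.

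1. For every integer $1\le j\le\min\{r,\ell\}$, $\ R_n^{\mathcal U}(a,b)\ge C^{-1}(nh^{2j-1})^{-1/2}$.
2. If $r\le\ell$, then $R_n^{\mathcal U}(a,b)\le C(nh^{2r-1})^{-1/2}$.
3. $C^{-1}n^{-1/2}\le R_n^{\mathcal T}(a,b)\le Cn^{-1/2}$.

Thus the exact rate is $(nh^{2r-1})^{-1/2}$ whenever $r\le\ell$. Together with proposition 1, this gives an exponent that no design can improve.

**Corollary 1.** Under the conditions of theorem 3, if $\ell\ge r_*$ then
$$\frac{R_n^{\mathcal U}(a,b)}{R_n^{\mathcal T}(a,b)}\ \ge\ C^{-2}\,h^{-(r_*-1/2)} .$$
At every design of order $r_*$, the ratio is also at most $C^2h^{-(r_*-1/2)}$.

The exponent has a simple interpretation. The least visible violation $c$ changes observable probabilities across the interval by about $|c|m^r$. Sampling error in those probabilities is about $\sqrt{m/n}$. The two are equal when $|c|=(nm^{2r-1})^{-1/2}$.

For a fixed interval and $r\le\ell$, both risks are of order $n^{-1/2}$, and the loss lies in the dependence on $m$. For very short intervals, smoothness keeps the latent propensity score nearly flat just outside $[a,b]$, so the rate stops deteriorating. The table shows both regimes at designs of order $r_*$, with $\ell=r_*$.

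| $K$ | $L$ | $r_*$ | Effective sample size when $h=m$ | Risk as $m\to0$ |
|---|---|---|---|---|
| 2 | 3 | 1 | $nm$ | $n^{-1/3}$ |
| 3 | 4 | 2 | $nm^3$ | $n^{-1/5}$ |
| 5 | 6 | 4 | $nm^7$ | $n^{-1/9}$ |
| 5 | 7 | 2 | $nm^3$ | $n^{-1/5}$ |
| 5 | 9 | 1 | $nm$ | $n^{-1/3}$ |

With the average value constraint, the last two columns would read $n$ and $n^{-1/2}$ in every row.

The lower bound carries over to any model containing the $\mathcal U$-independent members of $\mathcal M$. The upper bound is local, since its estimator searches near $g^\circ$.

## 5 Latent Selection Models

Generic statements do not settle what happens in a particular economic model. This section verifies identification and computes the order in two familiar ones.

### 5.1 Threshold Crossing with a Binary Treatment

Label the treatments $0$ and $1$, and let $L=3$. Suppose that units with $U\in[a,b]$ choose
$$X=\mathbb 1(V\le k_Z),\qquad k_1<k_2<k_3,$$
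where $V$ is independent of $Z$ given $U$. Apart from A1, instrument and treatment selection are unrestricted for all other units. For $u\in[a,b]$ and $i=1,2$, define the complier shares
$$\alpha_i(u)=\mathbb P(k_i<V\le k_{i+1}\mid U=u).$$

**Proposition 2.** Suppose $\mathcal U$-independence holds on $[a,b]$. Suppose the densities of $V$ given $U=u$, $u\in[a,b]$, are positive and have the strict monotone likelihood ratio property. If
$$\int_a^b\big(\alpha_1(u)+\alpha_2(u)\big)\,du>2(1-m),\tag{2}$$
then $g_0$ and $g_1$ are point identified on $[a,b]$ among all structures that are $\mathcal U$-independent there.

Condition (2) asks that compliers inside the interval be more than twice as numerous as all units outside it. For a baseline satisfying A2, one can take $N=(\lambda,-1-\lambda,1)$ with $\lambda=\alpha_2/\alpha_1$. Hence $r=1$ exactly when $\lambda'(q)\ne0$.

MP use a monotone likelihood ratio to show that a treatment cannot be quantile independent. Here the same property helps replace quantile independence of the instrument. Some endogeneity is needed. If $S$ is constant near $[a,b]$, the proof of theorem 1 applies with $\xi=0$, and identification fails for every $L$.

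### 5.2 Multinomial Logit Selection

Suppose that, for $u\in J$,
$$\mathbb P(X=x\mid U=u,Z=z)\ \propto\ \exp(\mu_x+\gamma_x\zeta_z+\beta_xu).$$

**Proposition 3.** Let $L>K$, and let $\mathcal T$-independence hold on $J$. Suppose the $\zeta_z$ are distinct, the $\gamma_x$ are distinct, and the $\beta_x$ are distinct. Then $S^\circ(q)$ has rank $K$ and $r\le K-1$. If $L=K+1$, then $r=r_*=K-1$.

So when $L=K+1$, $\ell\ge K-1$, and $g^\circ$ is as in A2, the local minimax risk is exactly of order $(nh^{2K-3})^{-1/2}$ for all such coefficients.

## 6 Conclusion

In the instrumental variable quantile model, one additional instrument value generically restores the identification lost by dropping the average value constraint. It does not restore precision on short intervals. At smooth designs of full rank, the best possible exponent is determined by the number of treatment contrasts, $K-1$, relative to the number of surplus instrument values, $L-K$. Making the effective sample size proportional to the length of the interval requires at least $2K-1$ values. I have not treated continuous treatments or exact efficiency constants.

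## Appendix: Proofs

Throughout, for $w\in\mathbb R^K$, let
$$F(v,w)=\Phi(v\mathbf 1+w)-\Phi(v\mathbf 1).$$

### Proofs for section 3

**Lemma 1.** The structures observationally equivalent to $(g,S)$ are exactly those with $\tilde g_x=g_x\circ t_x$ and $\tilde\Phi_x=\Phi_x\circ t_x$, where the $t_x$ are increasing homeomorphisms of $[0,1]$ satisfying $\pi^\top\Phi(t(v))=v$ for all $v$.

*Proof.* Under observational equivalence, A1 shows that $g_x((0,1))$ and $\tilde g_x((0,1))$ both equal the interior of the support of $Y$ given $X=x$. So $t_x=g_x^{-1}\circ\tilde g_x$ extends to an increasing homeomorphism of $[0,1]$. Computing $\mathbb P(Y\le\tilde g_x(v),X=x\mid Z)$ in both structures gives $\tilde\Phi_x=\Phi_x\circ t_x$. Uniformity of the rank gives the last condition.

Conversely, given such a $t$, the variable $\tilde U=t_X^{-1}(U)$ is uniform and $Y=\tilde g_X(\tilde U)$. ∎

Since $\pi^\top\Phi(u\mathbf 1)=u$, if the coordinates of $t(v)$ are all equal then they equal $v$.

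*Proof of theorem 1.* The function $F$ is $C^1$, with $F(v,0)=0$ and $\partial_wF(v,0)=S(v)$. By uniformly approximating $S^\top(SS^\top)^{-1}$, choose a polynomial $K\times L$ matrix $Q(v)$ with $S(v)Q(v)$ invertible on $[a,b]$. For small $w_0\in\mathbb R^K$, consider the equation
$$F\big(v,w_0+Q(v)\xi\big)=F(q,w_0).$$
The implicit function theorem and compactness give a unique small solution $\xi(v,w_0)$ for all $v\in[a,b]$. It is $C^1$, and uniqueness gives $\xi(v,0)=0$ and $\xi(q,w_0)=0$. In particular $\xi$ and $\partial_v\xi$ tend to zero uniformly as $w_0\to0$.

Hence $t(v)=v\mathbf 1+w_0+Q(v)\xi(v,w_0)$ has strictly increasing coordinates in $(0,1)$. It satisfies $t(q)=q\mathbf 1+w_0$, and by (1),
$$\Phi(t(v))=v\mathbf 1+c+F(q,w_0)\qquad\text{on }[a,b].$$
Suppose $\pi^\top F(q,w_0)=0$, so that $\pi^\top\Phi(t(v))=v$. Extend the curve by the segments from $0$ to $t(a)$ and from $t(b)$ to $\mathbf 1$, parametrized by the value of $\pi^\top\Phi$. Lemma 1 gives an observationally equivalent structure, and this structure satisfies (1).

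Finally, take $\tilde\theta$ near $\theta$ and set $\tilde\theta_1=0$. The map
$$y\mapsto\pi^\top\Phi\big((g_x^{-1}(y+\tilde\theta_x))_x\big)$$
is strictly increasing and jointly continuous in $(y,\tilde\theta)$. It equals $q$ at $(g_1(q),\theta)$. So it equals $q$ at some $y$ tending to $g_1(q)$ as $\tilde\theta\to\theta$. The choice $w_{0,x}=g_x^{-1}(y+\tilde\theta_x)-q$ then satisfies $\pi^\top F(q,w_0)=0$ and produces the effects $\tilde\theta$. ∎

*Proof of theorem 2.* Write $\Phi^\Delta$ for the function built from $S^\circ+\Delta$. Suppose the conclusion fails at $\Delta$, and take $t$ from lemma 1. Then $t_{\bar x}\ne t_1$ somewhere in $[a,b]$, for some treatment $\bar x$. By continuity and strict monotonicity, there are rationals $v_1<\dots<v_L$ in $[a,b]$ such that the $2L$ numbers $t_1(v_i),t_{\bar x}(v_i)$ are distinct. With $\tau^i=t(v_i)$,
$$\Phi^\Delta(\tau^i)=v_i\mathbf 1+c,\qquad i=1,\dots,L,\tag{3}$$
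for some $c\in\pi^\perp$.

There are countably many choices of $\bar x$ and the $v_i$, so fix one. The unknowns $(\tau^1,\dots,\tau^L,c)$, subject to the distinctness requirement, range over an open set of dimension $KL+L-1<L^2$. System (3) consists of $L^2$ equations, which are $C^1$ in the unknowns and affine in $\Delta$.

Their linear part in $\Delta$ is onto. To see this, let $P$ be an $\mathbb R^L$-valued polynomial of degree at most $2L-1$. Put $P'$ in column $\bar x$ of $\Delta$, $-P'$ in column $1$, and zero elsewhere. This adds $P(\tau^i_{\bar x})-P(\tau^i_1)$ to the $i$th left side, and interpolation makes these vectors arbitrary.

Near any solution, we can therefore solve (3) for $L^2$ coordinates of $\Delta$ as a $C^1$ function of its other coordinates and the unknowns. The exceptional $\Delta$ are thus covered by countably many $C^1$ images of open sets of dimension less than $\dim\mathcal D_d$. They form a null set. ∎

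### Proofs for section 4

Order the instrument values so that the first $K$ rows of $S^\circ(q)$ are linearly independent. Subscripts $\mathrm I$ and $\mathrm{II}$ denote the first $K$ and last $L-K$ rows. Take
$$H(u)=S^\circ_{\mathrm{II}}(u)S^\circ_{\mathrm I}(u)^{-1},\qquad N(u)c=H(u)c_{\mathrm I}-c_{\mathrm{II}} .$$

*Proof of proposition 1.* Definition 2 imposes $(r+1)(L-K)$ linear conditions on a space of dimension $L-1$. So $(r+1)(L-K)\ge L-1$, which gives $r\ge r_*$.

As $\Delta$ varies, the derivatives of $S^\circ+\Delta$ at $q$ of orders $0,\dots,r_*$ range affinely over all matrices with row sums $1,0,\dots,0$, respectively. We need the first $K$ rows at $q$ to be invertible, and the matrix stacking $\pi^\top,N(q),\dots,N^{(r_*)}(q)$ to have rank $L$. After clearing denominators and summing squared minors, this says that one polynomial in these derivatives is nonzero. It suffices to find one point where it is nonzero, and that point need not have positive entries.

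Assign to $x=2,\dots,K$ distinct pairs $(i_x,j_x)\in\{1,\dots,L-K\}\times\{1,\dots,r_*\}$. With $\mathbf e_i$ denoting unit vectors, let $S_{\mathrm I}$ be the identity and
$$S_{\mathrm{II}}(u)=\mathbf 1\mathbf e_1^\top+\sum_{x=2}^K(u-q)^{j_x}\,\mathbf e_{i_x}(\mathbf e_x-\mathbf e_1)^\top .$$
The conditions $N^{(j)}(q)c=0$ for $1\le j\le r_*$ give $c_1=\dots=c_K$. Then $N(q)c=0$ gives $c=c_1\mathbf 1$, and $\pi^\top c=0$ gives $c=0$. ∎

Below, constants never depend on $n$, $[a,b]$, or the member of $\mathcal M$. Le Cam's bound is used in the following form. If two structures have per-observation $\chi^2$ divergence at most $1/(2n)$, their samples are within $1/2$ in total variation. Every estimator then has risk at least a quarter of the distance between their parameters at one of them.

*Proof of the lower bounds in theorem 3.* Let $\chi_0$ be smooth, supported in the interior of $J$, and equal to one near $q$. Replacing $g_2^\circ(u)$ by $g_2^\circ(u+\delta\chi_0(u))$ preserves $\mathcal T$-independence, changes $\theta$ by order $\delta$, and gives $\chi^2$ divergence $O(\delta^2)$. Taking $\delta$ to be a small multiple of $n^{-1/2}$ proves the lower bound in part 3.

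Since $R_n^{\mathcal U}\ge R_n^{\mathcal T}$, this also proves part 1 when $h$ exceeds a fixed constant. So assume that $h$ is small.

**Step 1: A nearly invisible violation.** Since $j-1<r$, there is a nonzero $c\in\pi^\perp$ with $N(u)c=O(|u-q|^j)$. Put $w^\circ(u)=S^\circ_{\mathrm I}(u)^{-1}c_{\mathrm I}$, so that $S^\circ w^\circ=c+O(|u-q|^j)$. Let $w=w^\circ-w^\circ_1\mathbf 1$ near $q$. Extend $w$ smoothly, with support in the interior of $J$ and $w_1\equiv0$.

Let $\Pi=\mathrm{Id}-\mathbf 1\pi^\top$, the projection onto $\pi^\perp$ along $\mathbf 1$. Since $S^\circ\mathbf 1=\mathbf 1$ on $J$,
$$\Pi S^\circ(u)w(u)=c+O(|u-q|^j).\tag{4}$$
In particular $w_{\bar x}(q)\ne0$ for some $\bar x\ne1$. For small $\delta>0$, let $t(u)=u\mathbf 1+\delta w(u)$. Its coordinates are increasing diffeomorphisms of $[0,1]$.

**Step 2: Removing the nonlinear error.** Equation (4) concerns only the term linear in $\delta$, and the quadratic term need not be negligible. I cancel it by a small change in treatment selection.

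Let $P$ be a $\pi^\perp$-valued polynomial of degree at most $j$ with $P(q)=0$. Define structure $A$ by keeping $g^\circ$, adding $(\chi_0P)'$ to column $\bar x$ of $S^\circ$, and subtracting it from column $1$. The law of $(U,Z)$ is unchanged, so $A$ is $\mathcal T$-independent on $J$. On a fixed neighborhood of $q$, and for small $\delta$,
$$\rho(u)\equiv\frac{\Pi\Phi^A(t(u))}{\delta}-c=\left[\frac{\Pi F^\circ(u,\delta w(u))}{\delta}-c\right]+\frac{P(u+\delta w_{\bar x}(u))-P(u)}{\delta}.$$
Both terms take values in $\pi^\perp$ and extend smoothly to $\delta=0$.

By (4), the derivatives of the bracket at $q$ of orders $0,\dots,j-1$ are $O(\delta)$. The second term is linear in $P$ and equals $w_{\bar x}P'$ at $\delta=0$. Since $w_{\bar x}(q)\ne0$, the map from $P$ to the derivatives of $w_{\bar x}P'$ at $q$ of orders $0,\dots,j-1$ is a bijection onto $(\pi^\perp)^j$. For small $\delta$ the corresponding map is therefore invertible with bounded inverse.

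Hence some $P$ with coefficients $O(\delta)$ makes
$$\rho(q)=\rho'(q)=\dots=\rho^{(j-1)}(q)=0 .$$
Fix this $P$. Each derivative of $\rho$ is bounded uniformly in $\delta$.

**Step 3: The second structure.** Let $\chi$ be smooth, equal to one on $[-2,2]$, and zero outside $[-3,3]$. Put $e(u)=\delta\rho(u)\chi((u-q)/h)$. Then $\pi^\top e=0$, and Taylor's theorem gives
$$\|e^{(i)}\|_\infty\le C\delta h^{j-i},\qquad 0\le i\le\ell+1.\tag{5}$$
Let $\Lambda(u)=\pi^\top\Phi^A(t(u))$. This is the identity outside the support of $w$, and differs from the identity by $O(\delta)$ in $C^{\ell+1}$. Define structure $B$ by
$$g^B_x(\Lambda(u))=g_x^\circ(t_x(u)),\qquad \Phi^B_x(\Lambda(u))=\Phi^A_x(t_x(u))-\mathbb 1(x=1)\,e(u).$$
Then $\pi^\top\Phi^B(v\mathbf 1)=v$ and $\Phi^B(\mathbf 1)=\mathbf 1$, as required of a structure.

Choose $\delta=\varepsilon(nh^{2j-1})^{-1/2}$. Since $nh^{2\ell+1}\ge1$,
$$\delta\le\varepsilon h^{\ell+1-j}\le\varepsilon h .$$
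By (5), $\|e'\|_{C^\ell}\le C\varepsilon$. For a small constant $\varepsilon$, both $S^A$ and $S^B$ are therefore positive on $J$, and both structures belong to $\mathcal M$. For $|u-q|\le2h$,
$$\Phi^B(\Lambda(u)\mathbf 1)=\Lambda(u)\mathbf 1+\Pi\Phi^A(t(u))-\delta\rho(u)=\Lambda(u)\mathbf 1+\delta c .$$
Also $\Lambda([q-2h,q+2h])\supseteq[q-h,q+h]\supseteq[a,b]$. So $B$ is $\mathcal U$-independent on $[a,b]$.

**Step 4: Comparison.** The data are in one-to-one correspondence with $((g_X^\circ)^{-1}(Y),X,Z)$. Under $A$, the conditional densities of the first two components given $Z$ are the columns $s_x^A$. Under $B$ they are the same, except that $s_1^A$ becomes $s_1^A-e'$. This uses $t_1(u)=u$. By (5), the $\chi^2$ divergence is at most
$$C\int|e'|^2\le C\delta^2h^{2j-1}=C\varepsilon^2/n .$$

Let $\bar w=\pi^\top S^\circ(q)w(q)$. Then $\Lambda^{-1}(q)=q-\delta\bar w+O(\delta^2)$, so
$$g^B_x(q)-g^\circ_x(q)=\delta\,(g_x^\circ)'(q)\,\big(w_x(q)-\bar w\big)+O(\delta^2).$$
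The number $\bar w$ is an average, with positive weights, of the $w_x(q)$, which are not all equal. So the leading coefficient is positive for one treatment and negative for another. Thus $|\theta^B-\theta^A|\ge\delta/C$ for small $\varepsilon$. Le Cam's bound proves part 1. ∎

The upper bounds rest on a stability inequality, which requires no smoothness of the competing quantile functions.

**Lemma 2.** Suppose A2 holds. There are $\kappa>0$ and $C$ with the following property. Let $\eta\le\kappa$, take any structure in $\mathcal M$, and let $I\ni q$ be a compact interval of length $0<h\le\kappa$. Let $w:I\to\mathbb R^K$ satisfy $\sup|w|\le\kappa$, and put $c=F(q,w(q))$. Then $|w(q)|\le C|c|$. If $r\le\ell$, then also
$$|c|\le C\Big(|\pi^\top c|+h^{-r}\sup_{v\in I}|F(v,w(v))-c|\Big).$$

*Proof.* Constants in this proof do not depend on $\kappa$. Write $F(v,w)=\bar S(v,w)w$, where column $x$ of $\bar S$ is $\int_0^1s_x(v+\tau w_x)\,d\tau$. Let $\sigma$ be the least singular value of $S_{\mathrm I}^\circ(q)$. Fix $\kappa_0$ so that both $\partial_wF_{\mathrm I}$ and $\bar S_{\mathrm I}$ are within $\sigma/2$ of $S^\circ_{\mathrm I}(q)$ whenever $\eta,|v-q|,|w|\le\kappa_0$.

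On this ball $F_{\mathrm I}(v,\cdot)$ is uniformly bi-Lipschitz. By the contraction principle, its image contains the ball of radius $\sigma\kappa_0/2$. The first claim follows.

Let $\epsilon$ be the supremum in the statement. Since $|c|\le C\kappa$, for small $\kappa$ there is a unique $W(v)$ in the ball with $F_{\mathrm I}(v,W(v))=c_{\mathrm I}$. It satisfies $|W|\le C|c|$ and $|W-w|\le C\epsilon$ on $I$, and it is $C^r$ by the implicit function theorem.

Differentiate its defining equation $i\le r$ times. Apart from $\partial_wF_{\mathrm I}\,W^{(i)}$, each term either contains a factor $W^{(k)}$ with $1\le k<i$, or equals $(\partial_v^i\bar S_{\mathrm I})W$. Induction gives $|W^{(i)}|\le C|c|\le C\kappa$.

Now $\bar S$ is within $C\eta$ of its baseline counterpart $\bar S^\circ$ in $C^r$. The latter is smooth and satisfies $\bar S^\circ(v,0)=S^\circ(v)$. Hence $\tilde H(v)=(\bar S_{\mathrm{II}}\bar S_{\mathrm I}^{-1})(v,W(v))$ obeys
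$$|\tilde H^{(i)}(v)-H^{(i)}(q)|\le C\kappa\qquad\text{for } v\in I,\ 0\le i\le r .$$
Define
$$f(v)=F_{\mathrm{II}}(v,W(v))-c_{\mathrm{II}}=\tilde H(v)c_{\mathrm I}-c_{\mathrm{II}} .$$
The first expression gives $|f|\le C\epsilon$ on $I$. The second gives $|f^{(i)}(v)-N^{(i)}(q)c|\le C\kappa|c|$.

For each coordinate of $f$, an $i$th finite difference with step $h/r$ and the mean value theorem give a point of $I$ where its $i$th derivative has absolute value at most $C\epsilon h^{-i}$. Therefore
$$\sum_{i=0}^r|N^{(i)}(q)c|\le C\epsilon h^{-r}+C\kappa|c| .$$
By definition 2, $|\pi^\top c|+\sum_{i\le r}|N^{(i)}(q)c|$ is a norm on $\mathbb R^L$. For small $\kappa$ the term $C\kappa|c|$ can be absorbed. ∎

*Proof of the upper bounds in theorem 3.* For $y\in\mathbb R^K$, let $\hat G(y)=\sum_x\hat G_x(y_x)$, where
$$\hat G_x(y_x)_z=\frac1{n\pi_z}\sum_{i=1}^n\mathbb 1(Y_i\le y_x,\ X_i=x,\ Z_i=z).$$
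Let $G=\mathbb E\hat G$, $\nu_x=\hat G_x-\mathbb E\hat G_x$, and $\|\nu\|=\max_x\|\nu_x\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality says that an empirical cdf from $n$ draws has uniform error above $s$ with probability at most $2e^{-2ns^2}$ (Massart 1990). It gives $\mathbb E\|\nu\|\le Cn^{-1/2}$.

Let $\mathcal G$ be a countable, uniformly dense subset of $\{\gamma:\|\gamma-g^\circ\|_{C^1(J)}\le\eta\}$. Each estimator below takes the first $\hat\gamma\in\mathcal G$ that minimizes a criterion to within $1/n$, and reports $\hat\theta_x=\hat\gamma_x(q)-\hat\gamma_1(q)$.

For $\gamma\in\mathcal G$ and $v$ near $q$, put $w_x(v)=g_x^{-1}(\gamma_x(v))-v$. If $\eta$ is small, then $\gamma_x(v)\in g_x(J)$, $|w|\le C\eta\le\kappa$, and
$$G(\gamma(v))=\Phi(v\mathbf 1)+F(v,w(v)).\tag{6}$$

Under $\mathcal T$-independence, use the criterion $|\hat G(\gamma(q))-q\mathbf 1|$. Equation (6) and the first claim of lemma 2 give $|\hat\gamma(q)-g(q)|\le C(\|\nu\|+1/n)$. This proves part 3.

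For part 2 we may assume $h\le\kappa$. Indeed, bounded $n$ is covered by enlarging $C$, and if $m>\kappa$ we can use a subinterval of length $\kappa$ containing $q$. Put $\delta_n=(nh^{2r-1})^{-1/2}$, and note that $n^{-1/2}\le\delta_n\le h$.

**Step 1: The criterion.** Let $I=[a,b]$ if $h=m$, and $I=[q,q+h]$ otherwise. Use
$$M_n(\gamma)=|\pi^\top\hat G(\gamma(q))-q|+h^{-r}\sup_{v\in I}\big|\hat G(\gamma(v))-\hat G(\gamma(q))-(v-q)\mathbf 1\big| ,$$
and let $M$ be the same expression with $G$ in place of $\hat G$.

Consider the bias $\Phi(v\mathbf 1)-\Phi(q\mathbf 1)-(v-q)\mathbf 1$ on $I$. It vanishes if $h=m$. Otherwise it is at most $Ch^{\ell+1}=Ch^r\delta_n$, because $S\mathbf 1-\mathbf 1$ has bounded $C^\ell$ norm and vanishes on a nondegenerate interval containing $q$. So (6) and lemma 2 give
$$|\gamma(q)-g(q)|\le C\big(M(\gamma)+\delta_n\big)\qquad\text{for all }\gamma\in\mathcal G.\tag{7}$$
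Fix a nonrandom $\gamma^*\in\mathcal G$ within $h^r\delta_n$ of $g$ on $J$. Then $M(\gamma^*)\le C\delta_n$.

**Step 2: Local sampling error.** For $k\in\mathbb Z$, let $\omega_{xk}$ be the oscillation of $\nu_x$ on the window
$$g_x(J)\cap\big[g_x(q)+kh,\ g_x(q)+(k+1)h\big],$$
and zero if the window is empty. For each $z$, the number $n'$ of observations with $X=x$, $Z=z$, and $Y$ in the window is binomial with mean at most $Cnh$. Apply DKW conditionally on $n'$. Since $nh\ge1$,
$$\mathbb E\,\omega_{xk}^4\le Cn^{-4}\max_z\big\{\mathbb E(n')^2+\mathbb E(n'-\mathbb En')^4\big\}\le C(h/n)^2 .$$
Consequently
$$\Omega=\sqrt{n/h}\ \sup_{x,k}\frac{\omega_{xk}}{(1+|k|)^{1/2}}$$
satisfies $\mathbb E\Omega^4\le C\sum_k(1+|k|)^{-2}\le C$.

The interval $\gamma_x(I)$ is covered by a bounded number of adjacent windows, each with $|k|\le C+|\gamma(q)-g(q)|/h$. Since $h^{-r}\sqrt{h/n}=\delta_n\le h$,
$$|M_n(\gamma)-M(\gamma)|\le C\|\nu\|+C\delta_n\Omega\left(1+\frac{|\gamma(q)-g(q)|}{\delta_n}\right)^{1/2}.\tag{8}$$

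**Step 3: The risk.** Let $D=|\hat\gamma(q)-g(q)|/\delta_n$. Combine (7), the inequality $M_n(\hat\gamma)\le M_n(\gamma^*)+1/n$, and (8) at both $\hat\gamma$ and $\gamma^*$. This gives
$$D\le C\big(1+\sqrt n\|\nu\|+\Omega\sqrt{1+D}\big).$$
Hence $D\le C(1+\sqrt n\|\nu\|+\Omega^2)$, which has bounded expectation. ∎

*Proof of corollary 1.* By proposition 1, part 1 of theorem 3 applies with $j=r_*$. If $r=r_*$, part 2 applies as well. Divide by the bounds in part 3. ∎

### Proofs for section 5

*Proof of proposition 2.* Take an observationally equivalent structure that is $\mathcal U$-independent on $[a,b]$. Let $t=(t_0,t_1)$ and $\tilde U=t_X^{-1}(U)$ be as in lemma 1. Define
$$E=\{v\in[a,b]:t_0(v)\in[a,b],\ t_1(v)\in[a,b]\},$$
$$E'=\{v\in[a,b]:t_0(v)\notin[a,b],\ t_1(v)\in[a,b]\}.$$
The set $E$ is empty or a closed interval.

**Step 1: $E$ is nondegenerate.** Partition $[a,b]$ into $t_1(E)$, $t_1(E')$, and $O=[a,b]\setminus t_1([a,b])$. First,
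$$\int_O(\alpha_1+\alpha_2)\le\mathbb P(X=1,U\in O\mid Z=3)\le\mathbb P(\tilde U\notin[a,b]\mid Z=3)=1-m .$$
Second, $\mathbb P(\tilde U\in E'\mid Z=z)$ is the same for $z=1$ and $z=3$. Splitting this event by treatment gives
$$\int_{t_1(E')}(\alpha_1+\alpha_2)=\mathbb P(X=0,U\in t_0(E')\mid Z=1)-\mathbb P(X=0,U\in t_0(E')\mid Z=3).$$
The right side is at most $1-m$, because $t_0(E')$ lies outside $[a,b]$. By (2), $t_1(E)$ has positive measure.

**Step 2: The ranks agree.** Let $A_i(u)=\int_a^u\alpha_i$. Integrating the strict likelihood ratio inequality over $(k_1,k_2]\times(k_2,k_3]$ shows that $\alpha_2/\alpha_1$ is strictly increasing. So $\psi=A_2\circ A_1^{-1}$ is strictly convex.

The vector $\Phi(t(v))-v\mathbf 1$ is constant on $[a,b]$. Subtracting adjacent coordinates shows that
$$A_i(t_1(v))-A_i(t_0(v))=d_i\qquad\text{on }E,$$
for constants $d_1,d_2$. Thus $\psi(y+d_1)-\psi(y)$ is constant on the nondegenerate interval $A_1(t_0(E))$. Strict convexity forces $d_1=0$. Hence $t_0=t_1$ on $E$, and so $t(v)=(v,v)$ there.

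If an endpoint of $E$ lay in $(a,b)$, continuity would extend $E$ past it. Therefore $E=[a,b]$, and $\tilde g=g$ on $[a,b]$. ∎

*Proof of proposition 3.* Let $\Gamma$ be the $L\times K$ matrix with entries $e^{\mu_x+\gamma_x\zeta_z}$ and columns $\Gamma_x$. A nontrivial real exponential sum with $K$ terms has at most $K-1$ zeros, so every $K\times K$ minor of $\Gamma$ is nonzero. With $D(u)=\sum_xe^{\beta_xu}\Gamma_x$,
$$S^\circ(u)=\operatorname{diag}(D(u))^{-1}\,\Gamma\,\operatorname{diag}(e^{\beta_xu}),$$
which has rank $K$.

Take $N(u)=N_0\operatorname{diag}(D(u))$, where $N_0$ has rank $L-K$ and $N_0\Gamma=0$. Writing $\odot$ for the entrywise product,
$$N(u)c=\sum_{x=1}^Ke^{\beta_xu}N_0(c\odot\Gamma_x).$$
Suppose its derivatives of orders $0,\dots,K-1$ vanish at $q$. The Vandermonde matrix of the $\beta_x$ is invertible, so each $c\odot\Gamma_x$ lies in the column space of $\Gamma$.

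Choose any $K+1$ rows. Up to scale, there is exactly one nonzero $\lambda$ supported on them with $\lambda^\top\Gamma=0$, and it is nonzero on each of those rows. We also have $(\lambda\odot c)^\top\Gamma=0$, so $c$ is constant on them. As the rows were arbitrary, $c$ is constant. If $c\in\pi^\perp$, then $c=0$.

Hence $r\le K-1$. When $L=K+1$, proposition 1 gives equality. ∎
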